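# A Short Convergence Proof for Robust Reinforcement Learning with General Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) with general utility minimizes a function of the occupancy measure under the worst transition kernel. For convex utility, Chen, Wen, Hu and Huang proved that a two-phase stochastic gradient method finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}[(1-\gamma)^{-25}\epsilon^{-10}]$ samples. We give a short, self-contained proof for the same algorithm and assumptions. One elementary inequality controls the policy updates of both phases and also yields stationarity in the kernel. The proof uses no best-response map and differentiates no optimal value function. It gives a stronger form of stationarity with $\widetilde{\mathcal O}[(1-\gamma)^{-15}\epsilon^{-10}]$ samples. We also prove their global convergence theorem in a few lines, by showing that its hypotheses force every policy to be optimal.

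## 1 Introduction

Many objectives in RL, such as exploration and imitation, are convex functions of the occupancy measure [17]. Chen et al. [4] made such objectives robust by letting an adversary choose the transition kernel. The resulting minimax problem is neither convex in the policy parameter nor concave in the kernel parameter. Their main result for general ambiguity sets, Theorem 2 of [4], bounds the number of samples needed to find a stationary point.

Its proof analyzes each of the algorithm's four loops by a different method. It differentiates a Moreau envelope, tracks an exact best response, proves that a second value function is smooth, and joins these parts through an approximate Nash equilibrium. This suggests the following question.

**Q:** *Can the theorem be proved directly from the iterates that the algorithm computes?*

### 1.1 Our Contributions

We show that it can. The simplification comes from three observations.

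First, for a suitable stepsize, the penalized objective itself decreases along the outer iterates of the second phase, up to gradient error (Proposition 3). This removes the best response, its Lipschitz continuity, Danskin's theorem and the smoothness of the value function.

Second, the inner loop of the first phase is the case of Proposition 3 in which the adversary has only one choice. It therefore needs no descent analysis of its own.

Third, we measure the progress of the first phase by the gap between a function and its Moreau envelope. Proposition 3 turns this gap directly into stationarity in the kernel. This removes the proximal point, the gradient of the envelope and the Nash equilibrium argument.

Theorem 1 below implies Theorem 2 of [4]. We prove every ingredient, including the smoothness and sampling bounds. Theorem 2 below implies the other convergence result of [4], its Theorem 3, and shows that the setting of that result is degenerate.

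### 1.2 Related Works

**RL with General Utility.** The problem, algorithm and assumptions are those of [4], and we know of no other proof of its convergence theorems. The invertibility assumption goes back to [17, 18, 2]. Proposition 2 is a local form of the known gradient dominance of hidden convex functions [8]. Proposition 1 is a standard likelihood ratio calculation [3]. Later work on convex Markov games [10] and on uncertain utilities [13] proceeds through Lipschitz best responses or smooth value functions.

**Minimax Optimization.** Our treatment of the first outer loop is the argument of Davis and Drusvyatskiy [5], used for minimax problems in [9, 12], stopped before the envelope is differentiated. Solving a penalized problem to convert between notions of stationarity appears in [12, 16]. Proposition 3 follows the pattern of sufficient decrease and relative error in [1]. It is also related to the inexact oracles of [6] and the potential functions of [15]. Our contribution is its particular form and its use in three places.

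**Robust RL.** The $s$-rectangular model is studied in [14]. Kitamura et al. [11] exhibit suboptimal local minima for finite ambiguity sets. They also prove hardness for piecewise linear convex utilities under rectangular ambiguity. Proposition 4 is a smooth example of the same obstruction within the assumptions of [4].

## 2 Robust Reinforcement Learning with General Utility

**Notations.** We use the Euclidean norm for vectors and the Frobenius norm for matrices, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The normal cone of a closed convex set $\mathcal X$ at $x$ is $\mathcal N_{\mathcal X}(x)=\{v:\langle v,x'-x\rangle\le0\ \ \forall x'\in\mathcal X\}$. Assumptions are numbered as in [4].

**The Problem.** Fix finite state and action spaces $\mathcal S,\mathcal A$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $N:=1/(1-\gamma)$. The policy $\pi_\theta$ and the kernel $p_\xi$ have parameters in closed convex sets $\Theta$ and $\Xi$. For $z=(\theta,\xi)$, the occupancy measure is

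$$\lambda_z:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_z[u_t],\tag{1}$$

where $u_t\in\mathbb R^{\mathcal S\times\mathcal A}$ is the indicator vector of $(s_t,a_t)$. Given a utility $f$, the problem is

$$\min_{\theta\in\Theta}\max_{\xi\in\Xi}F(\theta,\xi),\qquad F(z):=f(\lambda_z).\tag{2}$$

In [4], stationarity is measured by the projected gradients

$$G_b^{(\theta)}(z):=\frac{\theta-\mathrm{proj}_\Theta(\theta-b\nabla_\theta F(z))}{b},\qquad G_a^{(\xi)}(z):=\frac{\mathrm{proj}_\Xi(\xi+a\nabla_\xi F(z))-\xi}{a}.$$

We bound the residuals

$$r_\theta(z):=\mathrm{dist}\big(-\nabla_\theta F(z),\mathcal N_\Theta(\theta)\big),\qquad r_\xi(z):=\mathrm{dist}\big(\nabla_\xi F(z),\mathcal N_\Xi(\xi)\big).$$

These dominate $\|G_b^{(\theta)}\|$ and $\|G_a^{(\xi)}\|$ for all $a,b>0$ (Lemma 1).

### 2.1 Gradients and Their Estimates

**Assumption 1.** *For all $s,a,s'$, the map $\theta\mapsto\nabla_\theta\log\pi_\theta(a|s)$ is bounded in norm by $\ell_\pi$ and is $L_\pi$-Lipschitz. The map $\xi\mapsto\nabla_\xi\log p_\xi(s'|s,a)$ is bounded in norm by $\ell_p$ and is $L_p$-Lipschitz.*

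**Assumption 2.** *On the probability simplex, $\nabla f$ is bounded in norm by $\ell_\lambda$ and is $L_\lambda$-Lipschitz.*

All these constants are positive. Set $\ell_1:=\ell_\pi+\ell_p$ and $L_1:=L_\pi+L_p$, and define the score

$$S_t:=\sum_{h=0}^t\nabla_z\log\big[\pi_\theta(a_h|s_h)\,p_\xi(s_{h+1}|s_h,a_h)\big].$$

The gradient estimate is $g=(g^{(\theta)},g^{(\xi)}):=\widehat J^\top\nabla f(\widehat\lambda)$. Here $\widehat\lambda$ and $\widehat J$ are the averages, each over $m$ fresh independent trajectories of length $H$, of

$$(1-\gamma)\sum_{t<H}\gamma^tu_t\qquad\text{and}\qquad(1-\gamma)\sum_{t<H}\gamma^tu_tS_t^\top.\tag{3}$$

**Proposition 1.** *Under Assumptions 1–2, define*

$$\ell:=\ell_\lambda\ell_1N,\qquad L:=(L_\lambda+2\ell_\lambda)\ell_1^2N^2+\ell_\lambda L_1N,\qquad R:=\sqrt2\,\ell_\lambda.$$

*Then $\|\nabla F\|\le\ell$, $\|g\|\le\ell$, $\sup F-\inf F\le R$, and $\nabla F$ is $L$-Lipschitz. If $H\ge N\ln m$, then*

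$$\|g-\nabla F(z)\|_{L^2}\le3(\ell_\lambda+L_\lambda)\ell_1N/\sqrt m.\tag{4}$$

**Remark:** The estimator in [4] omits the factor $1-\gamma$ from $\widehat J$, so it equals $Ng$. It produces exactly our iterates if the stepsizes below are divided by $N$ and the penalty weight is multiplied by $N$. As in [4], we apply Assumption 2 at $\widehat\lambda$, whose mass is $1-\gamma^H$. Our proof also covers the variant that rescales $\widehat\lambda$ to mass one.

## 3 Gradient Convergence for Convex Utility

**Assumption 3.** *The function $f$ is convex.*

We restate Algorithm 1 of [4]. Its penalty weight, the hyperparameter called $L_{\xi,\xi}$ there, is written $\mu$.

> **Algorithm 1** (Two-phase stochastic gradient descent ascent [4])
>
> **Hyperparameters:** $K,T,K',T',\alpha,\beta,a,b,\mu,m,H$.
>
> **Initialize:** any $\xi_0\in\Xi$ and $\theta_{\rm init},\theta_K\in\Theta$.
>
> **Phase I.** For $k=0,\dots,K-1$, set $\theta_{k,0}=\theta_{\rm init}$ and, for $t=0,\dots,T-1$,
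> $$\theta_{k,t+1}=\mathrm{proj}_\Theta\big(\theta_{k,t}-\alpha g^{(\theta)}_{k,t}\big),\qquad g^{(\theta)}_{k,t}\approx\nabla_\theta F(\theta_{k,t},\xi_k).\tag{5}$$
> Then set $\theta_k=\theta_{k,T}$ and
> $$\xi_{k+1}=\mathrm{proj}_\Xi\big(\xi_k+\beta g_k^{(\xi)}\big),\qquad g_k^{(\xi)}\approx\nabla_\xi F(\theta_k,\xi_k).\tag{6}$$
>
> After Phase I, draw $w$ uniformly from $\xi_0,\dots,\xi_{K-1}$.
>
> **Phase II.** For $k=K,\dots,K+K'-1$, set $\xi_{k,0}=w$ and, for $t=0,\dots,T'-1$,
> $$\xi_{k,t+1}=\mathrm{proj}_\Xi\big(\xi_{k,t}+a[g^{(\xi)}_{k,t}-2\mu(\xi_{k,t}-w)]\big),\qquad g^{(\xi)}_{k,t}\approx\nabla_\xi F(\theta_k,\xi_{k,t}).\tag{7}$$
> Then set $\xi_k=\xi_{k,T'}$ and
> $$\theta_{k+1}=\mathrm{proj}_\Theta\big(\theta_k-bg_k^{(\theta)}\big),\qquad g_k^{(\theta)}\approx\nabla_\theta F(\theta_k,\xi_k).\tag{8}$$
>
> **Output:** $\widetilde z$, drawn uniformly from the points $z_k=(\theta_k,\xi_k)$ of Phase II.

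**Assumption 4** (Local Invertibility). *There are $\ell_{\lambda^{-1}}>0$ and $\bar\delta\in(0,1)$ such that the following holds for each $(\theta,\xi)$. The map $\lambda_{\cdot,\xi}$ is a bijection from some subset of $\Theta$ containing $\theta$ onto a set $\mathcal V$, with $\ell_{\lambda^{-1}}$-Lipschitz inverse. Moreover, some minimizer $\theta^*$ of $F(\cdot,\xi)$ satisfies $(1-\tau)\lambda_{\theta,\xi}+\tau\lambda_{\theta^*,\xi}\in\mathcal V$ for all $\tau\in[0,\bar\delta]$.*

We do not need Assumption 5 of [4], the compactness of $\Xi$. Write $\Phi(\xi):=\min_{\theta\in\Theta}F(\theta,\xi)$ and $C:=\sqrt2\,\ell_{\lambda^{-1}}$.

**Proposition 2** (Gradient Dominance). *Under Assumptions 1–4, every $z=(\theta,\xi)$ satisfies $F(z)-\Phi(\xi)\le C\,r_\theta(z)$.*

The next proposition is the core of the proof. It concerns the penalized objective

$$F_w(\theta,\xi):=F(\theta,\xi)-L\|\xi-w\|^2.$$

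**Proposition 3** (One-Step Inequality). *Suppose $\nabla F$ is $L$-Lipschitz. Let $Y\subset\Xi$ be closed and convex, and let $w\in Y$. Let $z=(\theta,\xi)$, $\theta'$ and a vector $g=(g^{(\theta)},g^{(\xi)})$ satisfy*

$$\xi=\mathrm{proj}_Y\Big(w+\frac{g^{(\xi)}}{2L}\Big),\qquad\theta'=\mathrm{proj}_\Theta\Big(\theta-\frac{g^{(\theta)}}{2L}\Big),\tag{9}$$

*and put $e:=g-\nabla F(z)$. Then for every $\xi'\in Y$, the point $z'=(\theta',\xi')$ satisfies*

$$L^2\|z'-z\|^2\le4L\big[F_w(z)-F_w(z')\big]+4\|e\|^2,\tag{10}$$

$$r_\theta(z')^2\le40L\big[F_w(z)-F_w(z')\big]+50\|e\|^2.\tag{11}$$

**Remark:** The point $\xi'$ is arbitrary. Up to the error $e$, the objective $F_w$ decreases however the adversary responds, so there is no need to identify the best response.

**Theorem 1** (Gradient Convergence). *Suppose Assumptions 1–4 hold, and let $0<\epsilon\le\ell$. With the hyperparameters in Eq. (14), Algorithm 1 returns $\widetilde z$ with*

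$$\mathbb E[r_\theta(\widetilde z)^2]\le\epsilon^2,\qquad\mathbb E[r_\xi(\widetilde z)^2]\le\epsilon^2.$$

*In particular, $\mathbb E\|G_{b'}^{(\theta)}(\widetilde z)\|^2\le\epsilon^2$ and $\mathbb E\|G_{a'}^{(\xi)}(\widetilde z)\|^2\le\epsilon^2$ for all $a',b'>0$. With $\Lambda:=\log(2+N^2/\epsilon)$, the number of samples is*

$$\mathcal O\Big[\frac{\Lambda}{(1-\gamma)^{15}\epsilon^{10}}+\frac{\Lambda^2}{(1-\gamma)^{13}\epsilon^{8}}\Big].\tag{12}$$

**Remark:** For $\epsilon>\ell$ every point satisfies the conclusion, so no range of precision is lost. For $\epsilon\le1$ the first term of (12) dominates. The bound in [4] is $\mathcal O[(1-\gamma)^{-25}\epsilon^{-10}\log^2(N/\epsilon)]$. In both bounds, $\mathcal O$ hides the constants in the assumptions. Our smaller power of $N$ comes mostly from keeping the factor $1-\gamma$ in the gradient.

**Proof Sketch of Theorem 1 and Technical Novelty.** Let $\widetilde\Phi(w):=\sup_{\xi\in\Xi}[\Phi(\xi)-L\|\xi-w\|^2]$. The choice $\mu=L$, $a=1/(2L)$ cancels $\xi_{k,t}$ in (7), which puts that update in the form (9). We then apply Proposition 3 three times.

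1. With $Y=\{\xi_k\}$, it shows that the loop (5) nearly minimizes $F(\cdot,\xi_k)$. The argument of [5] then makes $\widetilde\Phi(w)-\Phi(w)$ small.
2. With $Y=\Xi$ and $\xi'=\xi_{k+1}$, it telescopes over Phase II and bounds $r_\theta$.
3. With $Y=\Xi$ and $\xi'=w$, it bounds $\|\xi_k-w\|$, and hence $r_\xi$, by the two quantities just controlled.

Appendix E gives the full proof. Boundary points need no special care. By contrast, Eqs. (114), (123) and (124) of [4] take a gradient to vanish at a constrained maximizer.

## 4 Global Convergence on Polyhedral Ambiguity Set

Let $\Gamma(\theta):=\max_{\xi\in\Xi}F(\theta,\xi)$. The global result of [4] uses three more assumptions.

**Assumptions 6–7.** *The kernel is $p_\xi(s'|s,a)=\xi(s,a,s')$, and $\Xi=\times_{s}\Xi_s$, where each $\Xi_s$ is a polytope of choices for $\xi(s,\cdot,\cdot)$.*

**Assumption 8.** *Assumption 4 holds at the vertices $\xi$ of $\Xi$, with $\theta^*$ a minimizer of $\Gamma$ in place of a minimizer of $F(\cdot,\xi)$.*

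Theorem 3 of [4] is set in $\Theta=\mathbb R^d$ (see Section 4.2 and Proposition 7 there). Under Assumptions 1–3 and 6–8, it bounds $\Gamma(\theta_K)-\min\Gamma$ for the output of an unprojected descent method. The bound is the sum of a positive subproblem tolerance and a positive $\mathcal O(1/K)$ term. It follows from the next theorem, which says that the left side is zero.

**Theorem 2.** *If $\Theta=\mathbb R^d$ and Assumptions 1–3 and 6–8 hold, then $\Gamma$ is constant.*

For bounded $\Theta$ this degeneracy disappears, so Theorem 1 has nontrivial instances. However, the assumptions then no longer exclude bad local minima.

**Proposition 4.** *There is an instance with compact $\Theta$ that satisfies Assumptions 1–8 and in which $\Gamma$ has an interior local minimizer that is not global.*

**Remark:** At such a point the worst-case kernels have no common descent direction. Thus Proposition 7 of [4], which asserts one, does not extend to bounded $\Theta$. The direction constructed in its proof depends on $\xi$. We claim no global convergence result for bounded $\Theta$.

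## 5 Conclusion

The gradient convergence theorem of [4] follows from one inequality for the penalized objective, together with gradient dominance and the standard envelope argument. Its global convergence theorem holds because the hypotheses make all policies optimal. It would be useful to find nondegenerate conditions for global convergence, and to lower the $\epsilon^{-10}$ rate with an equally short analysis.

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

[2] A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. In *ICML*, 2023.

[3] J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 2001.

[4] Z. Chen, Y. Wen, Z. Hu, and H. Huang. Robust reinforcement learning with general utility. In *NeurIPS*, 2024.

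[5] D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. *ArXiv:1802.02988*, 2018.

[6] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

[7] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

[8] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. *ArXiv:2401.00108*, 2024.

[9] C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In *ICML*, 2020.

[10] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, and G. Piliouras. Solving zero-sum convex Markov games. *ArXiv:2506.16120*, 2025.

[11] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. *ArXiv:2604.21177*, 2026.

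[12] T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

[13] Z. Liu, F. Wu, B. Summa, and Z. Zheng. Robust general utility for reinforcement learning. *ArXiv:2608.03562*, 2026.

[14] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38, 2013.

[15] Z. Xu, H. Zhang, Y. Xu, and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. *Mathematical Programming*, 201, 2023.

[16] J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *ArXiv:2112.05604*, 2021.

[17] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. In *NeurIPS*, 2020.

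[18] J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. In *NeurIPS*, 2021.

# Appendix

## A Supporting Lemmas

We use three textbook facts.

- Projection onto a closed convex set $\mathcal X$ is nonexpansive.
- For $x\in\mathcal X$, we have $x=\mathrm{proj}_{\mathcal X}(y)$ if and only if $y-x\in\mathcal N_{\mathcal X}(x)$.
- (Smoothness.) If $\nabla F$ is $L$-Lipschitz, then $|F(z')-F(z)-\langle\nabla F(z),z'-z\rangle|\le\frac L2\|z'-z\|^2$.

**Lemma 1.** *For all $a,b>0$, $\|G_b^{(\theta)}(z)\|\le r_\theta(z)$ and $\|G_a^{(\xi)}(z)\|\le r_\xi(z)$.*

*Proof.* If $v\in\mathcal N_\Theta(\theta)$, then $\theta=\mathrm{proj}_\Theta(\theta+bv)$. Nonexpansiveness gives $\|G_b^{(\theta)}(z)\|\le\|v+\nabla_\theta F(z)\|$. Minimize over $v$. The proof for $\xi$ is the same. □

## B Proof of Proposition 1

Let $P_z(\omega)$ be the probability of a path $\omega=(s_0,a_0,\dots,s_t,a_t,s_{t+1})$, so that $\nabla P_z=P_zS_t$. By Assumption 1, $\|S_t\|\le(t+1)\ell_1$, and $S_t$ is $(t+1)L_1$-Lipschitz in $z$. Integrating $\nabla P_z$ along a segment gives

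$$\sum_\omega|P_{z'}(\omega)-P_z(\omega)|\le(t+1)\ell_1\|z'-z\|.$$

Differentiating (1) term by term gives the Jacobian $J_z=(1-\gamma)\sum_t\gamma^t\,\mathbb E_z[u_tS_t^\top]$, since this series converges uniformly. We have $(1-\gamma)\sum_t\gamma^t(t+1)=N$ and $(1-\gamma)\sum_t\gamma^t(t+1)^2\le2N^2$. Therefore

$$\|J_z\|\le\ell_1N,\qquad\|\widehat J\|\le\ell_1N,\qquad\|J_{z'}-J_z\|\le(2\ell_1^2N^2+L_1N)\|z'-z\|.$$

As $\nabla F(z)=J_z^\top\nabla f(\lambda_z)$, Assumption 2 yields the constants $\ell$ and $L$. The simplex has diameter at most $\sqrt2$, which yields $R$.

The two random variables in (3) have norms at most $1$ and $\ell_1N$. Their means differ from $\lambda_z$ and $J_z$ by at most the tails $\gamma^H$ and $\ell_1(N+H)\gamma^H$. For $H\ge N\ln m$,

$$\gamma^H\le e^{-H/N}\le m^{-1/2},\qquad(N+H)\gamma^H\le2Ne^{-H/(2N)}\le2Nm^{-1/2}.$$

Adding standard deviation and bias gives

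$$\|\widehat\lambda-\lambda_z\|_{L^2}\le2/\sqrt m,\qquad\|\widehat J-J_z\|_{L^2}\le3\ell_1N/\sqrt m.$$

Rescaling $\widehat\lambda$ to mass one would move it by at most $\gamma^H$ and change the constant $2$ to $3$. In either case, (4) follows from

$$g-\nabla F(z)=(\widehat J-J_z)^\top\nabla f(\widehat\lambda)+J_z^\top\big[\nabla f(\widehat\lambda)-\nabla f(\lambda_z)\big].\qquad\square$$

## C Proof of Proposition 2

For $\tau\in(0,\bar\delta]$, Assumption 4 gives $\theta_\tau\in\Theta$ with $\lambda_{\theta_\tau,\xi}=(1-\tau)\lambda_{\theta,\xi}+\tau\lambda_{\theta^*,\xi}$ and $\|\theta_\tau-\theta\|\le C\tau$. For any $v\in\mathcal N_\Theta(\theta)$,

$$\tau\big[F(z)-F(\theta^*,\xi)\big]\overset{(i)}{\le}F(z)-F(\theta_\tau,\xi)\overset{(ii)}{\le}\|\nabla_\theta F(z)+v\|\,C\tau+\frac L2C^2\tau^2,$$

where (i) uses convexity of $f$, and (ii) uses smoothness and $\langle v,\theta_\tau-\theta\rangle\le0$. Divide by $\tau$, let $\tau\to0$, and minimize over $v$ to get

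$$F(z)-F(\theta^*,\xi)\le C\,r_\theta(z).\tag{13}$$

This argument did not use the optimality of $\theta^*$. Under Assumption 4 we have $F(\theta^*,\xi)=\Phi(\xi)$, which proves the claim. □

## D Proof of Proposition 3

By (9), $v:=-g^{(\theta)}-2L(\theta'-\theta)\in\mathcal N_\Theta(\theta')$ and $g^{(\xi)}-2L(\xi-w)\in\mathcal N_Y(\xi)$. Hence

$$\begin{aligned}\langle g^{(\theta)},\theta'-\theta\rangle&\le-2L\|\theta'-\theta\|^2,\\ \langle g^{(\xi)},\xi'-\xi\rangle&\le2L\langle\xi-w,\xi'-\xi\rangle=L\|\xi'-w\|^2-L\|\xi-w\|^2-L\|\xi'-\xi\|^2.\end{aligned}$$

Let $D:=\|z'-z\|$. Smoothness gives $F(z')\le F(z)+\langle g,z'-z\rangle+\|e\|D+\frac L2D^2$. Substituting the two bounds above,

$$F_w(z')-F_w(z)\le\|e\|D-\frac L2D^2\le\frac{\|e\|^2}{L}-\frac L4D^2,$$

which is (10). Next,

$$r_\theta(z')\le\|\nabla_\theta F(z')+v\|\le\|e\|+3LD.$$

By Cauchy–Schwarz, $r_\theta(z')^2\le10(\|e\|^2+L^2D^2)$. Now (10) gives (11). □

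## E Proof of Theorem 1

Define

$$\delta:=\frac{\epsilon^2}{200L},\qquad\sigma:=\frac{\min\{\epsilon,\delta/C\}}{30},\qquad B:=40LC^2,\qquad A:=R+2B.$$

Choose

$$\begin{gathered}\mu=L,\qquad\alpha=a=b=\frac1{2L},\qquad\beta=\frac\delta{\ell^2},\qquad K=\Big\lceil\frac{R\ell^2}{L\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac A\delta\Big\rceil,\\ K'=\Big\lceil\frac{40LR+11\ell^2}{\sigma^2}\Big\rceil,\qquad T'=\Big\lceil\log_2\frac\ell\sigma\Big\rceil,\\ m=\Big\lceil\frac{9(\ell_\lambda+L_\lambda)^2\ell_1^2N^2}{\sigma^2}\Big\rceil,\qquad H=\lceil N\ln m\rceil.\end{gathered}\tag{14}$$

By Proposition 1, applied conditionally on the past, every gradient estimate has mean square error at most $\sigma^2$. All expectations below are unconditional.

### E.1 The Inner Loop of Phase I

Fix $k<K$ and let $x_t:=\mathbb E[F(\theta_{k,t},\xi_k)-\Phi(\xi_k)]\in[0,R]$. Apply Proposition 3 with $Y=\{\xi_k\}$ and center $\xi_k$. The penalty vanishes, and we may take $g^{(\xi)}$ to be the exact partial gradient. We obtain

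$$x_{t+1}^2\overset{(i)}{\le}C^2\,\mathbb E[r_\theta(\theta_{k,t+1},\xi_k)^2]\overset{(ii)}{\le}B(x_t-x_{t+1})+\delta^2,$$

where (i) uses Proposition 2 and Jensen's inequality, and (ii) uses (11) and $50C^2\sigma^2\le\delta^2$.

We claim that $x_t\le\delta+A/(t+1)$. This holds at $t=0$. If it holds at $t$, then $q(x):=x+x^2/B$ satisfies

$$q(x_{t+1})\le x_t+\frac{\delta^2}B\le q(\delta)+\frac A{t+1}\le q\Big(\delta+\frac A{t+2}\Big).$$

The last step uses $\frac A{(t+1)(t+2)}\le\frac{A^2}{B(t+2)^2}$, which holds because $A\ge2B$. Since $q$ is increasing on $[0,\infty)$, the claim follows. At $t=T$ it gives

$$\mathbb E[F(\theta_k,\xi_k)-\Phi(\xi_k)]\le2\delta.\tag{15}$$

### E.2 The Outer Loop of Phase I

Fix $k<K$ and $\xi'\in\Xi$. Write $g=g_k^{(\xi)}$, $e=g-\nabla_\xi F(\theta_k,\xi_k)$ and $d=\xi'-\xi_k$. Nonexpansiveness in (6) gives

$$\widetilde\Phi(\xi_{k+1})\ge\Phi(\xi')-L\|d-\beta g\|^2\ge\big[\Phi(\xi')-L\|d\|^2\big]+2L\beta\langle g,d\rangle-L\beta^2\ell^2.$$

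Smoothness, together with $F(\theta_k,\xi')\ge\Phi(\xi')$ and $\|e\|\|d\|\le\frac{\|e\|^2}{2L}+\frac L2\|d\|^2$, gives

$$\langle g,d\rangle\ge\big[\Phi(\xi')-L\|d\|^2\big]-F(\theta_k,\xi_k)-\frac{\|e\|^2}{2L}.$$

Combine these and take the supremum over $\xi'$. The bracket becomes $\widetilde\Phi(\xi_k)$, so

$$\widetilde\Phi(\xi_k)-F(\theta_k,\xi_k)\le\frac{\widetilde\Phi(\xi_{k+1})-\widetilde\Phi(\xi_k)}{2L\beta}+\frac{\beta\ell^2}2+\frac{\|e\|^2}{2L}.$$

The values of $\widetilde\Phi$ lie in $[\inf F,\sup F]$. Averaging over $k<K$ and adding (15) yields

$$\mathbb E[\widetilde\Phi(w)-\Phi(w)]\le2\delta+\frac R{2L\beta K}+\frac{\beta\ell^2}2+\frac{\sigma^2}{2L}\le4\delta.\tag{16}$$

### E.3 The Inner Loop of Phase II

Fix $k\ge K$ and set $g^{(\xi)}_{k,-1}:=0$. With our hyperparameters, (7) reads

$$\xi_{k,t}=\mathrm{proj}_\Xi\Big(w+\frac{g^{(\xi)}_{k,t-1}}{2L}\Big),\qquad0\le t\le T'.\tag{17}$$

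Let $n_t$ and $d_t$ be the distances from $\nabla_\xi F(\theta_k,\xi_{k,t})$ to $g^{(\xi)}_{k,t}$ and to $g^{(\xi)}_{k,t-1}$, respectively. Then $d_0\le\ell$, $\|n_t\|_{L^2}\le\sigma$, and

$$d_{t+1}\le n_t+L\|\xi_{k,t+1}-\xi_{k,t}\|\le n_t+\tfrac12\|g^{(\xi)}_{k,t}-g^{(\xi)}_{k,t-1}\|\le\tfrac32n_t+\tfrac12d_t.$$

Hence $\|d_{T'}\|_{L^2}\le3\sigma+2^{-T'}\ell\le4\sigma$.

By (8) and (17), Proposition 3 applies with $Y=\Xi$, $z=z_k$, $\theta'=\theta_{k+1}$ and $g=(g_k^{(\theta)},g^{(\xi)}_{k,T'-1})$. Its error $e_k:=g-\nabla F(z_k)$ satisfies

$$\mathbb E\|e_k\|^2\le17\sigma^2.\tag{18}$$

### E.4 Stationarity in the Policy

By (17), $\|\xi_k-w\|\le\ell/(2L)$. So any two values $F_w(z_k)$ in Phase II differ by at most $R+\ell^2/(4L)$.

Sum (11) with $z'=z_{k+1}$ over $K\le k\le K+K'-2$, and add $r_\theta(z_K)^2\le\ell^2$. Using (18),

$$\mathbb E[r_\theta(\widetilde z)^2]\le\frac{40LR+11\ell^2}{K'}+850\sigma^2\le(30\sigma)^2=\min\{\epsilon,\delta/C\}^2.\tag{19}$$

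### E.5 Stationarity in the Kernel

By (17), $g^{(\xi)}_{k,T'-1}-2L(\xi_k-w)\in\mathcal N_\Xi(\xi_k)$. Thus $r_\xi(z_k)\le\|e_k\|+2L\|\xi_k-w\|$, and

$$\begin{aligned}r_\xi(z_k)^2&\le5\|e_k\|^2+5L^2\|\xi_k-w\|^2\\&\overset{(i)}{\le}25\|e_k\|^2+20L\big[F_w(z_k)-F(\theta_{k+1},w)\big]\\&\overset{(ii)}{\le}25\|e_k\|^2+20L\big[C\,r_\theta(z_k)+\widetilde\Phi(w)-\Phi(w)\big],\end{aligned}$$

where (i) uses (10) with $\xi'=w$, and (ii) uses Proposition 2 and the definitions of $\widetilde\Phi$ and $\Phi$. Averaging over $k$ and applying (16), (18) and (19),

$$\mathbb E[r_\xi(\widetilde z)^2]\le425\sigma^2+100L\delta\le\Big(\frac{425}{900}+\frac12\Big)\epsilon^2\le\epsilon^2.$$

Lemma 1 now gives the bounds on the projected gradients.

### E.6 Counting Samples

Let $\kappa:=N/\epsilon$, which is at least $1/(\ell_\lambda\ell_1)$. The constants $\ell$ and $L$ have orders $N$ and $N^2$, so $1/\delta$ and $1/\sigma$ are $\mathcal O(\kappa^2)$. By (14),

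$$K=\mathcal O(\kappa^4),\quad T=\mathcal O(N^2\kappa^2),\quad K',m=\mathcal O(N^2\kappa^4),\quad T'=\mathcal O(\Lambda),\quad H=\mathcal O(N\Lambda).$$

The number of samples is

$$2mH\big[K(T+1)+K'(T'+1)\big]=\mathcal O(N^5\kappa^{10}\Lambda+N^5\kappa^8\Lambda^2),$$

which is (12). □

## F Proof of Theorem 2

We first show that $\Gamma(\theta)$ is attained at a vertex, using one step of classical policy improvement for the adversary. Fix $(\theta,\xi)$ and let $c:=\nabla f(\lambda_{\theta,\xi})$. For $\zeta\in\Xi$, define

$$\bar c(s):=\sum_a\pi_\theta(a|s)c(s,a),\qquad Q_\zeta(s,s'):=\sum_a\pi_\theta(a|s)\zeta(s,a,s'),\qquad W_\zeta:=(I-\gamma Q_\zeta)^{-1}\bar c.$$

Then $\langle c,\lambda_{\theta,\zeta}\rangle=(1-\gamma)\rho^\top W_\zeta$. The entry $(Q_\zeta W_\xi)(s)$ is a linear function of $\zeta(s,\cdot,\cdot)$ alone. Maximizing it over each $\Xi_s$ gives a vertex $\zeta$ with $Q_\zeta W_\xi\ge Q_\xi W_\xi$ entrywise. Hence

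$$W_\zeta-W_\xi=\gamma(I-\gamma Q_\zeta)^{-1}(Q_\zeta-Q_\xi)W_\xi\ge0.$$

By convexity, $F(\theta,\zeta)\ge F(\theta,\xi)+\langle c,\lambda_{\theta,\zeta}-\lambda_{\theta,\xi}\rangle\ge F(\theta,\xi)$.

Next we use the smooth case of Ekeland's observation [7] that near-maximizers have small gradients. Fix a vertex $\xi$ and let $h:=F(\cdot,\xi)$, a bounded function on $\mathbb R^d$. Smoothness gives

$$\sup h\ge h\big(\theta+\nabla h(\theta)/L\big)\ge h(\theta)+\frac{\|\nabla h(\theta)\|^2}{2L}.$$

Under Assumption 8, inequality (13) holds with a minimizer $\theta^*$ of $\Gamma$, and $h(\theta^*)\le\min\Gamma$. Therefore

$$h(\theta)-\min\Gamma\le C\|\nabla h(\theta)\|\le C\sqrt{2L\,[\sup h-h(\theta)]}.$$

Letting $h(\theta)\to\sup h$ gives $\sup h\le\min\Gamma$. This holds at every vertex, so $\Gamma(\theta)\le\min\Gamma$ for all $\theta$. □

## G Proof of Proposition 4

Take $\mathcal S=\{1,2,3\}$, $\mathcal A=\{-1,1\}$, $\gamma=3/5$ and uniform $\rho$. For $\theta=(x,y)\in\Theta:=[-\frac34,\frac34]^2$, let

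$$\pi_\theta(a|1)=\frac{1+ax}2,\qquad\pi_\theta(a|2)=\frac{1+ay}2,\qquad\pi_\theta(a|3)=\frac12.$$

From states 2 and 3 the next state is uniform. From $(1,a)$ it has law $\frac13(1,\,1+\frac{\nu a}2,\,1-\frac{\nu a}2)$, where the adversary chooses $\nu\in[-1,1]$. These kernels form a segment and differ only at state 1. All probabilities are at least $1/8$. So Assumptions 1 and 5–7 hold.

The state occupancies are $\frac13(1,\,1+\frac{\nu x}{10},\,1-\frac{\nu x}{10})$. Define the following affine functions of $\lambda$:

$$X:=3\sum_aa\lambda(1,a),\qquad U:=3\sum_aa\lambda(2,a),\qquad M:=3\sum_a\lambda(2,a)-1.$$

At the occupancy measure, $X=x$, $U=(1+\frac{\nu x}{10})y$ and $M=\frac{\nu x}{10}$.

For fixed $\nu$, the occupancy measure is an injective affine function of $(X,U)$. This pair ranges over the convex set $|X|\le\frac34$, $|U|\le\frac34(1+\frac{\nu X}{10})$. The inverse $\theta=\big(X,\,U/(1+\frac{\nu X}{10})\big)$ is Lipschitz uniformly in $\nu$. So Assumptions 4 and 8 hold for any continuous $f$.

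Let $f:=(U-X-M/2)^2+\eta X^2$ with $\eta>0$, which satisfies Assumptions 2–3. Maximizing over $\nu$ gives

$$\Gamma(x,y)=\Gamma_0(x,y)+\eta x^2,\qquad\Gamma_0(x,y):=\Big(|y-x|+\tfrac1{10}\big|x(y-\tfrac12)\big|\Big)^2.$$

The only zeros of $\Gamma_0$ are $(0,0)$ and $(\frac12,\frac12)$. Choose $\eta>0$ to be the minimum of $\Gamma_0$ on the circle of radius $\frac18$ about $(\frac12,\frac12)$. Then $\Gamma\ge\eta$ on this circle, while $\Gamma=\eta/4$ at its center. Hence $\Gamma$ has a local minimizer inside the circle. Its value is at least $\eta(3/8)^2$, which exceeds $\Gamma(0,0)=0$. □
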